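# On the Price of Wiring the Base Station to a Sensor in State Estimation over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter runs for $T$ steps on data from $N$ arbitrary linear sensors. Packets arrive independently, with probability $\exp(-d^\alpha)$ over distance $d$. We ask by what factor the mean square error can increase, in the worst case over plants and layouts, if the base station must be placed at a sensor. Let $\gamma=\alpha T$. If $\gamma(N-1)\le1$, there is no penalty in any metric space. Otherwise there is one even on the line. For $\gamma\ge1$, the factor is exactly $2^{\gamma N/2-1}$ on the line ($N$ even) and $2^{\gamma(N-1)}/N$ over all metric spaces. In the plane it is at most $3^{\gamma N/3}$, and it equals $3^{\gamma N/3-1}$ when $\gamma>\log_34$ and $N$ is a sufficiently large multiple of three.

## 1 Introduction

Wireless links allow one estimator to draw on many scattered sensors, but they drop packets. The effect of these drops on the Kalman filter has been studied at length [12, 7, 5]. Since a link deteriorates with its length, the position of the estimator is a design variable.

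There are good reasons to install the base station at one of the sensors. No additional site is needed, one wireless link is replaced by a wire, and only finitely many positions have to be compared.

Topcu, Hsu and Poolla [13] showed that this choice is optimal for one filtering step with two identical sensors and a convex decreasing arrival probability. They also treated unequal noise levels for scalar measurements. Their simulations suggested that, for any number of different collinear sensors, the expected covariance is concave between neighboring sensors. In the plane, they found a local minimum at the center of an equilateral triangle.

Here we ask how much can be lost by wiring the base station to a sensor anyway. We call the worst-case ratio of mean square errors the *price of wiring*. For the arrival probability $\exp(-d^\alpha)$ and horizon $T$, we find exactly when the price is one. When $\alpha T\ge1$, we compute it on the line and over all metric spaces. We also find its exponential growth rate in the plane, which is attained by the equilateral triangle. For the model $e^{-d}$ and the one-step criterion of [13], it follows that piecewise concavity holds for any two sensors and can fail for three.

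Controller placement over lossy links is studied in [9, 8], and relay configuration in [5]. In location theory, Hakimi [3] and Levy [6] proved optimality at the nodes of a network for sums of concave functions of distance. See [4] for recent work on coverage that decays with distance. The Kalman cost is not a sum over sensors, because the value of a packet depends on which others arrive. To our knowledge, the price of wiring has not been considered before.

Section 2 describes the filter and the links. Section 3 formulates the problem and treats the case of no penalty, the line and the plane. Section 4 covers other spaces and other link models.

## 2 Preliminaries

### 2.1 Kalman Filtering with Packet Losses

The plant and its $N\ge2$ sensors are
$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i .$$
The vectors $x_0$, $w_k$, $v_k^i$ are independent centered Gaussians with covariances $P_0\succeq0$, $Q\succeq0$, $R_i\succ0$. All dimensions are arbitrary. Each sensor sends one packet at each of the times $0,\dots,T-1$.

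Let $G(S)$ be the error covariance $P_T$ of the Kalman estimate of $x_T$ when the set of lost packets is $S$. This estimate is the conditional mean given the delivered packets. Hence, in the Loewner order,
$$0\preceq G(S)\preceq G(S')\qquad\text{for }S\subseteq S'. \tag{1}$$
Our upper bounds use no other property of the filter.

### 2.2 Loss Rates

Packets are lost independently of one another, of the state and of the noises. A packet sent over distance $d$ arrives with probability
$$f(d)=\exp(-d^\alpha),\qquad\alpha>0 .$$
The examples in [13] use $\alpha=1$. In suitable units, $f$ is also the arrival probability under Rayleigh fading with path-loss exponent $\alpha$. Throughout, $\gamma=\alpha T$.

We say that packet $\mu$ has *rate* $u_\mu$ if it arrives with probability $e^{-u_\mu}$, and we write $g(u)=\mathbf E\,G(S)$. By (1), $g$ is nondecreasing in each rate.

## 3 Base Station Placement

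### 3.1 Problem Formulation

The sensors occupy points $\xi_1,\dots,\xi_N$, not necessarily distinct, of a metric space $X$. Let $J(z)=\mathbf E P_T$ when the base station is at $z\in X$. For fixed $N$, $T$ and $\alpha$, the price of wiring $\Pi(X)\ge1$ is the smallest constant such that
$$\min_j\operatorname{tr}J(\xi_j)\le\Pi(X)\operatorname{tr}J(z)$$
for all plants, all sensors, and all $\xi_1,\dots,\xi_N,z\in X$.

Write $d_i=\operatorname{dist}(z,\xi_i)$ and $d_{ij}=\operatorname{dist}(\xi_i,\xi_j)$. In proving upper bounds we assume that all $d_i>0$, since otherwise $z$ is already a sensor location. We will establish inequalities
$$\sum_j\omega_jJ(\xi_j)\preceq J(z),$$
with weights $\omega_j\ge0$ that do not depend on $A,Q,P_0,C_i,R_i$. Each bounds the error ratio at $z$ by $1/\sum_j\omega_j$.

All of our lower bounds come from one construction.

**Lemma 1.** *Let $X$ be a normed space, let $\zeta_1,\dots,\zeta_r\in X$ be distinct with $r\ge2$, and let $n_1,\dots,n_r$ be positive integers with sum $N$. For every $z\in X$,*
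$$\frac1{\Pi(X)}\le\sum_{l=1}^r\prod_{m\ne l}\left(\frac{\|z-\zeta_m\|}{\|\zeta_l-\zeta_m\|}\right)^{\gamma n_m}.$$

**Proof.** Let $p_l(y)=\prod_{m\ne l}\|y-\zeta_m\|^{\gamma n_m}$ and $\sigma>0$. Take a state in $\mathbb R^r$ with $A=I$, $Q=0$ and $P_0=\operatorname{diag}(\pi_l)$, where $\pi_l=\sigma^{-\gamma(N-n_l)}/p_l(\zeta_l)$. Place $n_m$ sensors at $\sigma\zeta_m$. Each of them measures all coordinates except the $m$th, with noise covariance $\sigma I$.

The error variance of coordinate $l$ is $\pi_l$ if all packets from the clusters $m\ne l$ are lost, and at most $\sigma$ otherwise. Since $(1-f(\sigma d))/\sigma^\alpha\to d^\alpha$ as $\sigma\to0$,
$$\operatorname{tr}J(\sigma y)\longrightarrow\sum_l p_l(y)/p_l(\zeta_l).$$
The limit is $1$ at every $\zeta_l$ and is the stated sum at $z$. ∎

By continuity, the same bound is approached with distinct sensor locations, stable $A$ and $Q\succ0$.

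### 3.2 The Case of No Penalty

We first show that $g$ is concave along certain curves. The proof counts pivotal packets, as in the Margulis–Russo formula [10].

**Lemma 2.** *Split the packets into two groups, of sizes at most $k_1$ and $k_2$, where $k_1,k_2>0$ are real. For $\mu$ in group $l$, let $u_\mu(s)=(a_\mu+b_\mu s)^{1/k_l}$, with $b_\mu\ge0$ in the first group and $b_\mu\le0$ in the second. Then $g(u(s))$ is matrix concave on any interval in whose interior all $a_\mu+b_\mu s$ are positive.*

**Proof.** By (1), each quadratic form $v^*G(S)v$ is a nonnegative combination of nondecreasing $\{0,1\}$-valued functions $\chi(S)$. It suffices to treat $F(u)=\mathbf E\chi(S)$.

Let $D_\mu\chi(S)=\chi(S\cup\{\mu\})-\chi(S)$. Then
$$\partial_\mu F=\mathbf E D_\mu\chi=:I_\mu,\qquad\partial_\mu\partial_\nu F=\mathbf E D_\mu D_\nu\chi .$$
Let $W_{\mu\nu}$ be the probability of the event
$$\chi(S\cup\{\mu\})=\chi(S\cup\{\nu\})=0,\qquad\chi(S\cup\{\mu,\nu\})=1 . \tag{2}$$
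In particular, $W_{\mu\mu}=0$. Checking the possible values of $\chi$ shows that $D_\mu D_\nu\chi+D_\mu\chi\,D_\nu\chi$ is the indicator of (2). Therefore
$$\frac{d^2F}{ds^2}=\sum_\mu u_\mu''I_\mu-\mathbf E\Big(\sum_\mu u_\mu'D_\mu\chi\Big)^2+\sum_{\mu\ne\nu}u_\mu'u_\nu'W_{\mu\nu}.$$

On (2) we have $\nu\notin S$. The map $S\mapsto S\cup\{\nu\}$ sends this event injectively into $\{D_\mu\chi=1\}$ and multiplies probabilities by $e^{u_\nu}-1\ge u_\nu$. Thus $u_\nu W_{\mu\nu}\le I_\mu$, and
$$2u_\mu'u_\nu'W_{\mu\nu}\le\Big(u_\mu'^2\frac{u_\nu}{u_\mu}+u_\nu'^2\frac{u_\mu}{u_\nu}\Big)W_{\mu\nu}\le\frac{u_\mu'^2}{u_\mu}I_\mu+\frac{u_\nu'^2}{u_\nu}I_\nu .$$
Use this bound for pairs in the same group. Pairs in different groups contribute nonpositive terms. We obtain
$$\frac{d^2F}{ds^2}\le\sum_{l=1}^2\ \sum_{\mu\text{ in group }l}I_\mu\Big(u_\mu''+(k_l-1)\frac{u_\mu'^2}{u_\mu}\Big)=0,$$
because $u_\mu^{k_l}$ is affine in $s$. Concavity extends to the endpoints by continuity. ∎

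The next result says that $J$ dominates its inverse-distance interpolant, in the sense of Shepard [11].

**Proposition 1.** *Suppose that $\gamma(N-1)\le1$, and let $a_j=d_j^{\gamma(N-1)}$. In every metric space $X$,*
$$J(z)\succeq\frac{\sum_ja_j^{-1}J(\xi_j)}{\sum_ja_j^{-1}} .$$
*In particular, $\Pi(X)=1$.*

**Proof.** Let $k=(N-1)T$. Since $\alpha k\le1$, the triangle inequality gives $d_{ij}^\alpha\le(a_i+a_j)^{1/k}$.

Fix $j$. For $s\in[0,1]$, give the packets of sensor $i\ne j$ the rate $(a_i+sa_j)^{1/k}$, and those of sensor $j$ the rate $d_j^\alpha(1-s)^{1/T}$. Then $g(u(0))=J(z)$ and $g(u(1))\succeq J(\xi_j)$. Lemma 2 applies with $k_1=k$ and $k_2=T$.

Let $H_i=d_i^\alpha\sum_\mu\partial_\mu g(u(0))$, where the sum is over the packets of sensor $i$. This matrix does not depend on $j$. The tangent at $s=0$ gives
$$J(\xi_j)-J(z)\preceq\sum_{i\ne j}\frac{a_j}{ka_i}H_i-\frac1TH_j .$$
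Divide by $a_j$ and sum over $j$. The right side becomes $\big(\frac{N-1}k-\frac1T\big)\sum_iH_i/a_i=0$. ∎

**Corollary 1.** *The following are equivalent.*

1. *$\gamma(N-1)\le1$.*
2. *$\Pi(X)=1$ for every metric space $X$.*
3. *For every plant and any $N$ sensors on a line, $J$ is matrix concave between neighboring sensor locations.*
4. *$\Pi(\mathbb R)=1$.*

**Proof.** Statement 1 implies 2 by Proposition 1. It implies 3 by Lemma 2, with $k_1=k_2=1/\alpha$ and the packets grouped by the side from which they come. Each of 2 and 3 implies 4, since a site outside the convex hull of the sensors is no better than the nearest sensor.

Finally, Lemma 1 with $N-1$ sensors at $0$ and one at $1$ gives
$$1/\Pi(\mathbb R)\le d^{\gamma(N-1)}+(1-d)^\gamma,\qquad0<d<1 .$$
If $\gamma(N-1)>1$, the right side is $1-\gamma d+o(d)$ as $d\to0$, so 4 fails. ∎

### 3.3 The Collinear Case

Above the threshold we need a different comparison, which is valid in any metric space.

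**Lemma 3.** *Let $t_i=d_i^\gamma$, and let $K$ be a nonempty set of sensors. For $j\in K$ and $i\ne j$, choose $t_{ij}\ge\max(t_i,d_{ij}^\gamma)$. Suppose that $t_{ij}\ge t_i+t_j$ whenever $i$ also lies in $K$. Then*
$$\sum_{j\in K}\Big(\prod_{i\ne j}\frac{t_i}{t_{ij}}\Big)J(\xi_j)\preceq J(z).$$

**Proof.** Consider one sensor whose packets have rate $u=t^{1/T}$, and put $q=1-e^{-u}$. For $1\le m\le T$, let $e^{-\Lambda_m(t)}$ be the probability that it loses fewer than $m$ packets. By the negative binomial formula,
$$e^{-\Lambda_m(t)}=(1-q)^{T-m+1}\sum_{l<m}\binom{T-m+l}{l}q^l .$$
The derivative of this probability in $u$ is a negative constant times $q^{m-1}(1-q)^{T-m+1}$. Hence $\Lambda_m'(t)$ is a positive constant times
$$(q/u)^{m-1}\,u^{m-T}\Big/\sum_{l<m}\binom{T-m+l}{l}q^l,$$
which is nonincreasing. As $\Lambda_m(0)=0$, the ratio $\Lambda_m(t)/t$ is nonincreasing in $t$.

For $y\in(0,\infty]$, define
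$$n_i(y)=\#\{m:\ y\le\Lambda_m(t_i)/t_i\}.$$
Since $\Lambda_m$ is nonincreasing in $m$, an exponential variable $Y$ with parameter $t$ satisfies
$$\mathbf P(n_i(Y)<m)=\exp(-t\Lambda_m(t_i)/t_i).$$
For $t=t_i$, the variable $n_i(Y)$ is therefore distributed as the number of packets that sensor $i$ loses when the base station is at $z$. For $t=t_{ij}$, it stochastically dominates the corresponding number at $\xi_j$, because
$$t_{ij}\Lambda_m(t_i)/t_i\ge\Lambda_m(t_{ij})\ge\Lambda_m(d_{ij}^\gamma).$$

Let $\Gamma(y_1,\dots,y_N)$ be the mean of $G(S)$ when each sensor $i$ independently loses a uniformly random set of $n_i(y_i)$ packets. By (1), $\Gamma$ is positive semidefinite and nonincreasing in each argument. We have shown that
$$J(z)=\mathbf E\Gamma(Y),\qquad J(\xi_j)\preceq\mathbf E\Gamma(Y^{(j)}).$$
Here $Y$ has independent exponential coordinates with parameters $t_i$. The vector $Y^{(j)}$ has parameters $t_{ij}$ for $i\ne j$, and $Y_j^{(j)}=\infty$.

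Let $E_j$ be the event that $Y_j$ is the largest of the $Y_i$, $i\in K$. Restricted to $E_j$, the vector $(Y_i)_{i\ne j}$ has density
$$\exp\Big(-t_j\max_{i\in K\setminus\{j\}}y_i\Big)\prod_{i\ne j}t_ie^{-t_iy_i}\ \ge\ \prod_{i\ne j}t_ie^{-t_{ij}y_i},$$
since the maximum is at most the sum. (An empty maximum is zero.) Replacing $Y_j$ by $\infty$ can only decrease $\Gamma$, so
$$\mathbf E[\Gamma(Y)\mathbf 1_{E_j}]\succeq\Big(\prod_{i\ne j}\frac{t_i}{t_{ij}}\Big)\mathbf E\Gamma(Y^{(j)}).$$
Summing over $j\in K$ completes the proof. ∎

**Proposition 2.** *If $\gamma\ge1$, then*
$$\frac1{\Pi(\mathbb R)}=\min_{1\le l<N}\ \min_{0\le d\le1}\Big(d^{\gamma l}+(1-d)^{\gamma(N-l)}\Big).$$

**Proof.** Lemma 1, with $l$ sensors at $0$ and $N-l$ at $1$, gives "$\le$".

For the reverse inequality, we may suppose that $z$ lies between neighboring sensors $\xi_a<\xi_b$, with $l$ sensors to its left. Let $d=(z-\xi_a)/(\xi_b-\xi_a)$. Moving from $z$ to $\xi_a$ shortens the links on the left and stretches those on the right by a factor of at most $1/(1-d)$.

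Apply Lemma 3 with $K=\{a,b\}$. Take $t_{ia}=t_i$ on the left and $t_{ia}=t_i(1-d)^{-\gamma}$ on the right, and define $t_{ib}$ symmetrically. Since $\gamma\ge1$, we have $t_{ab}=t_{ba}=(d_a+d_b)^\gamma\ge t_a+t_b$. Hence
$$(1-d)^{\gamma(N-l)}J(\xi_a)+d^{\gamma l}J(\xi_b)\preceq J(z).\qquad∎$$

**Corollary 2.** *If $\gamma\ge1$ and $N$ is even, then $\Pi(\mathbb R)=2^{\gamma N/2-1}$.*

**Proof.** The choice $l=N/2$, $d=1/2$ gives this value. For $N=2$ it is optimal by convexity. For $N\ge4$ it suffices to prove
$$d^a+(1-d)^b\ge2^{1-(a+b)/2}\qquad(a,b>0,\ a+b\ge4,\ 0<d<1).$$
The power mean inequality reduces this to the case $a+b=4$.

Put $x=-\log d$, $y=-\log(1-d)$, $w=y/(x+y)$ and $\tau=2\sqrt{w(1-w)}$. Let $H$ be the binary entropy in nats. We use two elementary bounds (cf. [14]).

- We have $xy\le(\log2)^2$. Indeed, the derivative of $xy$ in $d$ has the sign of $(1-d)\log(1-d)-d\log d$. This function is concave on $[0,1/2]$ and vanishes at both ends, so by symmetry $xy$ is largest at $d=1/2$.
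- We have $H(w)\ge\tau^2\log2$. Indeed, $\log2-H(w)$ is a power series in $1-\tau^2$ without constant term, whose coefficients are nonnegative and sum to $\log2$.

The weighted arithmetic–geometric mean inequality now gives
$$e^{-ax}+e^{-by}\ge e^{H(w)-wax-(1-w)by}=e^{H(w)-2\tau\sqrt{xy}}\ge2^{\tau^2-2\tau}\ge\tfrac12 .\qquad∎$$

### 3.4 The Planar Case

Let $\log_+=\max(\log,0)$, and define
$$m_j=\sum_i\log_+(d_{ij}/d_i).$$
Call a set $K$ of sensors *separated* if $d_{ij}^\gamma\ge d_i^\gamma+d_j^\gamma$ for all distinct $i,j\in K$. Singletons are separated. Lemma 3, with $t_{ij}=\max(d_i,d_{ij})^\gamma$, yields
$$\sum_{j\in K}e^{-\gamma m_j}J(\xi_j)\preceq J(z)\qquad\text{for every separated }K. \tag{3}$$

What remains is geometry. We adapt the linear programming method for energies of spherical configurations [15] to points at unequal distances from the center. The separated set is drawn as in the probabilistic proof of the Caro–Wei bound [1].

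**Lemma 4.** *Let $X=\mathbb R^2$ and $\kappa=\frac13\log3$.*

*(a) Some sensor $j$ has $m_j\le\kappa N$.*

*(b) If $\gamma>\log_34$, there is an $N_0(\gamma)$ such that, for $N\ge N_0(\gamma)$, some separated set $K$ satisfies $\sum_{j\in K}e^{-\gamma m_j}\ge3e^{-\gamma\kappa N}$.*

**Proof.** Let $c_j$ be proportional to $1/d_j$, with $\sum_jc_j^2=1$. For a pair $i,j$, let $\theta$ be the angle between $\xi_i-z$ and $\xi_j-z$, and set
$$\delta=|\log(d_i/d_j)|,\qquad s=2-2\cos\theta,\qquad\eta=2\cosh\delta-2,\qquad D=s+\eta .$$
The law of cosines reads $d_{ij}^2=Dd_id_j$. Summing over all ordered pairs, we have
$$2\sum_jc_j^2m_j=\sum_{i,j}c_ic_j\Phi,\qquad\Phi=\tfrac12e^{\delta}\log_+(De^{-\delta})+\tfrac12e^{-\delta}\log_+(De^\delta),$$
and
$$V:=\sum_{i,j}c_ic_j\eta=\sum_{i,j}(c_i-c_j)^2=2N-2\Big(\sum_jc_j\Big)^2 .$$

*Step 1: the distances.* We claim that
$$\Phi\le\varphi(s)+\eta/3,\qquad\varphi(s)=\max\big(\log s,\ s/(2e)\big). \tag{4}$$
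If $D\le e^\delta$, the first term of $\Phi$ vanishes and the second is at most $D/(2e)$. This gives (4).

Otherwise $\sigma:=De^{-\delta}=1+e^{-\delta}(e^{-\delta}-2\cos\theta)$ lies in $(1,4]$. It stays there as $\delta$ decreases to $0$ with $\theta$ fixed. On this range $\Phi=\cosh\delta\log D-\delta\sinh\delta$, so
$$\frac1{\sinh\delta}\frac{\partial\Phi}{\partial\delta}=\log\sigma+\frac{1+e^{-2\delta}}\sigma-1-\frac{2\delta}{e^{2\delta}-1}\le\log\sigma+\frac1\sigma-1\le\log4-\frac34<\frac23 .$$
The first inequality uses $2\delta\ge1-e^{-2\delta}$. Since $\Phi=\log s$ at $\delta=0$ and $d\eta/d\delta=2\sinh\delta$, integration gives (4).

*Step 2: the angles.* Let $\lambda=(\log3-1)/9$, so that $\kappa=\frac13+3\lambda$. Define
$$h(s)=s/3+\lambda s(6-s)=2\kappa-(\tfrac23+4\lambda)\cos\theta-2\lambda\cos2\theta .$$
The function $h(s)-\log s$ and its derivative vanish at $s=3$. It is strictly convex on $(0,4]$, because $2\lambda<1/16$. Also $h(s)\ge s/3$. Thus $(h-\varphi)/s$ extends to a continuous nonnegative function on $[0,4]$ whose only zero is $s=3$.

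For an integer $n$, the sum $\sum_{i,j}c_ic_j\cos n\theta$ is the squared modulus of a complex number. Hence $\sum_{i,j}c_ic_jh(s)\le2\kappa(\sum_jc_j)^2=2\kappa N-\kappa V$. Together with (4), this gives
$$\Delta:=\kappa N-\sum_jc_j^2m_j\ge3\lambda V/2\ge0, \tag{5}$$
which proves (a).

*Step 3: unseparated pairs.* Let $\chi_{ij}=1$ if $d_{ij}^\gamma<d_i^\gamma+d_j^\gamma$, and $\chi_{ij}=0$ otherwise. In particular $\chi_{jj}=1$. The condition is equivalent to $D^{\gamma/2}<2\cosh(\gamma\delta/2)$. As $3^{\gamma/2}>2$, it forces $\eta$ or $|s-3|$ to exceed a positive constant depending only on $\gamma$.

Moreover, $1-(3-s)^2/9\le\min(1,2s/3)$. So there is an $\epsilon\in(0,3\lambda]$, depending only on $\gamma$, such that every pair satisfies
$$\epsilon\big(\chi_{ij}-(3-s)^2/9+\eta\big)\le h(s)-\varphi(s)+3\lambda\eta .$$
With (4), this gives
$$\Phi\le h(s)+\epsilon(3-s)^2/9-\epsilon\chi_{ij}+(\kappa-\epsilon)\eta .$$
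Now $(3-s)^2=3+4\cos\theta+2\cos2\theta$. Thus $h+\epsilon(3-s)^2/9$ has constant term $2\kappa+\epsilon/3$ and negative cosine coefficients. Put
$$\rho_j=\sum_i\chi_{ij}c_i,\qquad\beta=\frac3N\sum_jc_j\rho_j .$$
Summing as in Step 2, and using $(\sum_jc_j)^2\le N$, we get $\Delta\ge\epsilon V/2+\epsilon N(\beta-1)/6$. In view of (5),
$$\Delta\ge\frac{\epsilon V}2+\frac{\epsilon N}6\max(\beta-1,0). \tag{6}$$

*Step 4: the set $K$.* Give the sensors independent exponential clocks with parameters $c_j$. Put $j$ in $K$ if its clock rings first among those $i$ with $\chi_{ij}=1$. Then $K$ is separated, and $\mathbf P(j\in K)=c_j/\rho_j$. By Jensen's inequality with weights $c_j^2$,
$$\mathbf E\sum_{j\in K}e^{-\gamma m_j}=\sum_jc_j^2\frac{e^{-\gamma m_j}}{c_j\rho_j}\ge3\exp\Big(-\gamma\kappa N+\gamma\Delta-\sum_jc_j^2\log(3c_j\rho_j)\Big).$$
We split the last sum into two parts. Jensen's inequality gives
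$$\sum_jc_j^2\log\frac{3\rho_j}{Nc_j}\le\log\beta\le\beta-1 .$$
Using $\log x^2\le2(x-1)$, $\sum_jc_j\le\sqrt N$ and $c_j\le1$, we also have
$$\sum_jc_j^2\log(Nc_j^2)\le\frac2{\sqrt N}\Big(N\sum_jc_j^3-\sum_jc_j\Big)=\frac1{\sqrt N}\sum_{i,j}(c_i+c_j)(c_i-c_j)^2\le\frac{2V}{\sqrt N}.$$
By (6), the two parts total at most $\gamma\Delta$ once $\gamma\epsilon N\ge6$ and $\gamma\epsilon\sqrt N\ge4$. Some realization of $K$ then satisfies (b). ∎

**Proposition 3.** *For all $\gamma>0$ and $N\ge3$,*
$$3^{\gamma\lfloor N/3\rfloor-1}\le\Pi(\mathbb R^2)\le3^{\gamma N/3}.$$
*If $\gamma>\log_34$ and $N\ge N_0(\gamma)$ is a multiple of three, then $\Pi(\mathbb R^2)=3^{\gamma N/3-1}$.*

**Proof.** The upper bounds follow from (3) and Lemma 4. For the lower bound, apply Lemma 1 to an equilateral triangle with center $z$ and at least $\lfloor N/3\rfloor$ sensors at each vertex. Every distance ratio is $1/\sqrt3$, so each of the three terms is at most $3^{-\gamma\lfloor N/3\rfloor}$. ∎

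Since $\log_34<1.27$, the condition on $\gamma$ covers every path-loss exponent $\alpha\ge2$. It also covers $f(d)=e^{-d}$ when $T\ge2$.

### 3.5 An Example

Let $f(d)=e^{-d}$ and $T=1$, as in [13]. By Proposition 2 and Corollary 2, the price on the line is $1$, $4/3$, $2$ and $16$ for $N=2$, $3$, $4$ and $10$.

For an explicit instance with three sensors, take
$$A=I,\quad Q=0,\quad P_0=\operatorname{diag}(100,19),\quad C_1=C_2=[1\ \ 0],\quad C_3=[0\ \ 1],\quad R_i=0.01 .$$
Put the first two sensors at $0$ and the third at $\ell=2\log(10/9)$. The loss probability is $0.19$ over distance $\ell$ and $0.1$ over distance $\ell/2$. Hence
$$\operatorname{tr}J(0)\ge19(0.19)=3.61,\qquad\operatorname{tr}J(\ell)\ge100(0.19)^2=3.61,$$
whereas
$$\operatorname{tr}J(\ell/2)\le100(0.1)^2+19(0.1)+0.02=2.92 .$$
The midpoint beats every sensor location. By continuity, it still does when the first two sensors are moved slightly apart.

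## 4 General Cases

Passing from the line to the plane raises the base of the exponential in $\gamma N$ from $\sqrt2\approx1.4142$ to $3^{1/3}\approx1.4422$. Further Euclidean dimensions add very little.

**Proposition 4.** *For all $\gamma>0$, $n\ge3$ and $N\ge4$,*
$$\tfrac14(8/3)^{3\gamma\lfloor N/4\rfloor/2}\le\Pi(\mathbb R^n)\le e^{\gamma N/e}.$$

The two bases, $(8/3)^{3/8}$ and $e^{1/e}$, both lie between $1.4445$ and $1.4447$.

**Proof.** The lower bound is Lemma 1 for a regular tetrahedron, whose edge is $\sqrt{8/3}$ times its circumradius.

For the upper bound, take $z=0$ and $\xi_i'=\xi_i/d_i^2$. Then $\|\xi_i'\|=1/d_i$ and $\|\xi_i'-\xi_j'\|=d_{ij}/(d_id_j)$. Since $\log_+x\le x^2/(2e)$,
$$\sum_j\frac{m_j}{d_j^2}\le\frac1{2e}\sum_{i,j}\|\xi_i'-\xi_j'\|^2\le\frac Ne\sum_j\frac1{d_j^2}.$$
Thus some $m_j\le N/e$, and (3) applies with $K=\{j\}$. ∎

For general metrics, the base rises to $2$.

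**Proposition 5.** *If $\gamma\ge1$, the maximum of $\Pi(X)$ over all metric spaces $X$ is $2^{\gamma(N-1)}/N$.*

**Proof.** The lower bound is Lemma 1 for the coordinate vectors of $\mathbb R^N$ with the $\ell_1$ norm and $z=0$.

For the upper bound, apply Lemma 3 with all sensors in $K$ and $t_{ij}=(d_i+d_j)^\gamma$. This gives
$$\sum_jb_j^\gamma J(\xi_j)\preceq J(z),\qquad b_j=\prod_{i\ne j}\frac{d_i}{d_i+d_j}.$$
Since $\sum_jb_j^\gamma\ge N(\sum_jb_j/N)^\gamma$, it suffices to prove that $Z:=\sum_jb_j\ge N2^{1-N}$. (The number $Z$ is the probability that a Bradley–Terry tournament [2] with strengths $1/d_j$ has an undefeated player.)

We use induction, starting from $Z=1$ for one sensor. Let $Z_i$ be the corresponding sum with sensor $i$ deleted. Then $Z_i=\sum_{j\ne i}b_j(1+d_j/d_i)$, so
$$\sum_iZ_i=(N-2)Z+\Big(\sum_jb_jd_j\Big)\Big(\sum_j\frac1{d_j}\Big).$$
For $j\ne l$,
$$\frac{b_jd_j}{b_ld_l}=\prod_{i\ne j,l}\frac{d_i+d_l}{d_i+d_j}.$$
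Hence the sequences $b_jd_j$ and $1/d_j$ are similarly ordered. By Chebyshev's sum inequality, the product of their sums is at most $NZ$. Therefore
$$2(N-1)Z\ge\sum_iZ_i\ge N(N-1)2^{2-N}.\qquad∎$$

Finally, the single-sensor bounds extend to the link models of [13]. Let $f:[0,\infty)\to[0,1]$ be convex and nonincreasing, with $f(0)=1$. Then
$$1-f(d_{ij})\le\max(1,d_{ij}/d_i)\,(1-f(d_i)).$$
By (1), the expected covariance is affine in each loss probability, with positive semidefinite coefficients. Changing one packet at a time gives $J(\xi_j)\preceq e^{Tm_j}J(z)$.

Thus, for any site $z$ in the plane, there is a sensor $j$, determined by the geometry alone, such that
$$J(\xi_j)\preceq3^{TN/3}J(z)$$
for every plant and every such $f$. The same holds in any Euclidean dimension with the factor $e^{TN/e}$.

## 5 Conclusion

We studied the worst-case cost of requiring the base station to sit at a sensor, for independent losses with arrival probability $\exp(-d^\alpha)$ and horizon $T$. The requirement costs nothing in all metric spaces exactly when $\alpha T(N-1)\le1$. For $\alpha T\ge1$, we found the exact price on the line and over all metric spaces. In the plane we found the growth rate, and the exact price when $\alpha T>\log_34$ and $N$ is a large multiple of three.

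The examples that approach these values have accurate sensors and reliable links, and a particular plant may pay much less. The exact price remains open for $1/(N-1)<\alpha T<1$, for general $N$ in the plane, and in higher Euclidean dimensions.
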